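# Finite-Step Contractive Terminal Sets for LPV Systems: Existence with Bounded Complexity Is Undecidable in Dimension Six and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether one can tell that a sufficiently long period will give an LPV system periodically contractive terminal sets of a prescribed complexity. We prove that no algorithm can. The result holds for every fixed state dimension $n\ge6$ and every fixed bound $t\ge n+1$ on the number of vertices, or of facets, of each set. It covers simplices, and it also holds for parallelotopes. The problem remains undecidable for input-free systems with a fixed number of rational vertex matrices that contract a fixed norm by a fixed factor in two steps. Consequently, the shortest admissible period has no computable bound. An explicit bound is recovered when a contraction margin and a bound on the eccentricity of the sets are imposed. The construction is illustrated by an example.

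## 1 Introduction

The state of a *linear parameter-varying* (LPV) system evolves according to $x(k+1)=A(\theta(k))x(k)+Bu(k)$, where the scheduling variable $\theta$ is measured but its future is unknown. Tube-based *model predictive control* (MPC) handles this uncertainty by enclosing the predicted states in a sequence of sets. Stability is commonly obtained from a contractive terminal polytope, whose numbers of vertices and facets then determine the size of the on-line problem.

Hanema, Lazar and Tóth [1] showed that this polytope can be replaced by a sequence $S_0,\dots,S_{M-1}$ which contracts only after a full period $M$. The size of their linear program depends on the complexity of the individual sets, and not on $M$. A long period is therefore free on-line. Their off-line procedures fix $S_0$ and increase $M$, without controlling the complexity of the intermediate sets. This raises a design question: *given a budget of $t$ vertices per set, is there some period for which the budget can be met?*

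Periodic invariance has also been used with ellipsoids. The work [2] employs periodic gains, and [3] removes conservatism through scenario trees that grow exponentially with the period. The complexity of polytopes has mostly been studied for $M=1$. Stable switched systems of fixed dimension can require arbitrarily many facets [4]. An iterative method for a fixed budget is given in [5], and NP-hardness for hybrid linear systems is proven in [6]. Once both the budget and the period are fixed, however, existence is a semialgebraic question and is decidable [7].

The closest undecidability results are of two kinds. The first concerns the dynamics, such as boundedness of all products of given matrices [8] or their smallest growth rate [9]. The second concerns invariants of unbounded size. Fijalkow et al. [10] treat semilinear invariants, and Monniaux [11] treats convex polyhedral invariants of programs with linear guards. Neither kind addresses the question above, in which the system has no guards, may be known to be stable, and is to be certified by sets of a fixed size.

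The main contribution of this paper is that the question is undecidable for every $n\ge6$ and every budget $t\ge n+1$. The obstruction comes from the *wrapping effect*, i.e., the loss incurred when a reachable set is enclosed in a simple one. We construct stable systems for which the designer must repeatedly enclose a polygon in a triangle. The orientation of the triangle selects a move in Post's correspondence problem [12], and its position records the moves made so far. The main difficulty is to show that no other choice of sets does better.

Several ingredients are classical. Encoding words by matrices goes back to Paterson [13], and a rank-one matrix that tests and resets a computation is used in [8]. Triangles nested between two polygons, and nested polytopes in general, are familiar from nonnegative matrix factorization [14,15].

Section 2 formulates the problem and Section 3 states the results. The construction is described in Section 4 and illustrated in Section 5. All proofs are collected in the Appendix.

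## 2 Preliminaries

### 2.1 Notation and basic definitions

A PC-set is a compact convex set with the origin in its interior. Its gauge function is $\psi_S(x)=\inf\{r\ge0\mid x\in rS\}$ and its polar is $S^\circ$. Convex hulls are written $\mathrm{convh}$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$ is the 1-norm.

An instance of *Post's correspondence problem* (PCP) consists of $p$ pairs $(U_j,W_j)$ of nonempty words over $\{1,2\}$. A solution is a sequence $j_1,\dots,j_k$, $k\ge1$, with $U_{j_1}\cdots U_{j_k}=W_{j_1}\cdots W_{j_k}$. Solvability is undecidable [12], even for one fixed value of $p$. The latter follows by applying the reduction in [16, Section 5.2] to a fixed universal Turing machine and coding the alphabet in binary. We fix such a $p$.

### 2.2 Problem setup

The systems of interest are

$$x(k+1)=A(\theta(k))x(k)+Bu(k),\tag{1}$$

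with $x(k)\in\mathbb X\subset\mathbb R^n$, $u(k)\in\mathbb U$ and $\theta(k)\in\Theta$. The map $A(\cdot)$ is affine, $\Theta$ is a polytope, and $\mathbb X,\mathbb U$ are polytopic PC-sets. All data are rational.

### 2.3 Finite-step contraction

**Definition 1** ([1]). Let $M\ge1$ and $\lambda\in[0,1)$. A sequence of PC-sets $S_0,\dots,S_{M-1}\subseteq\mathbb X$ is *controlled $(M,\lambda)$-contractive* if there are continuous control laws $\kappa_i:S_i\times\Theta\to\mathbb U$, positively homogeneous in $x$, such that

$$A(\theta)x+B\kappa_i(x,\theta)\in S_{i+1}\qquad\text{for all }x\in S_i,\ \theta\in\Theta,\ 0\le i<M,$$

where $S_M:=\lambda S_0$.

**Problem 2.** Fix a class $\mathcal S$ of polytopic PC-sets in $\mathbb R^n$, closed under positive scaling. Given (1), decide whether, for some $M$ and some $\lambda<1$, there is a controlled $(M,\lambda)$-contractive sequence with all members in $\mathcal S$.

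We may always take $\lambda>0$. Prescribing $\lambda\in(0,1)$ does not change the problem, because concatenating $k$ successively scaled copies of a sequence replaces $\lambda$ by $\lambda^k$.

Suppose that $B=0$ and $A(\Theta)=\mathrm{convh}\,\mathcal A$ for a finite set of matrices $\mathcal A$. Then Definition 1 reduces to

$$AS_i\subseteq S_{i+1}\qquad\text{for all }A\in\mathcal A,\ 0\le i<M.\tag{2}$$

The state constraints can be ignored here, since all sets can be scaled down together. If $\mathcal A$ consists of one invertible Schur-stable matrix, the sets $S_i=A^iS_0$ meet every budget that $S_0$ meets.

## 3 Finite-step contraction with bounded complexity

With parameter variation, the situation is different.

**Theorem 3.** *Fix $n\ge6$ and $t\ge n+1$, and let $\mathcal S$ be one of the following classes of PC-sets in $\mathbb R^n$:*

1. *polytopes with at most $t$ vertices;*
2. *polytopes with at most $t$ facets;*
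3. *parallelotopes centered at the origin.*

*There exist an integer $q$, a constant $\bar\rho<1$ and a polytopic norm $\|\cdot\|$ such that Problem 2 is undecidable even for systems in which $B=0$, $\Theta$ is a simplex with $q$ vertices, and*

$$\|A(\theta')A(\theta)\|\le\bar\rho\qquad\text{for all }\theta,\theta'\in\Theta.\tag{3}$$

The theorem covers every meaningful budget, since a polytopic PC-set has at least $n+1$ vertices and $n+1$ facets. By (3), all the systems involved are exponentially stable with common constants.

**Corollary 4.** *In the setting of Theorem 3, consider the systems for which the answer to Problem 2 is positive. Their smallest admissible period is not bounded by any computable function of the bit length of the data.*

Thus, a search over $M=1,2,\dots$ admits no general stopping rule. The following elementary observation provides one when only well-conditioned sets and a definite margin are of interest. It allows any $B$.

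**Proposition 5.** *Let $S_0,\dots,S_{M-1}$ be controlled $(M,\lambda)$-contractive with $\lambda>0$, and put $\rho=\lambda^{1/M}$. Suppose that $r_i\mathbb B\subseteq S_i\subseteq\chi r_i\mathbb B$ for a PC-set $\mathbb B$, numbers $r_i>0$ and $\chi\ge1$. Then, for every $M'\ge1$ with $\chi\rho^{M'}<1$, there is a controlled $(M',\chi\rho^{M'})$-contractive sequence consisting of scaled copies of the sets $S_i$.*

In particular, any period $M'>(\ln\chi)/(1-\rho)$ suffices. The sequences constructed below have uniformly bounded $\chi$, so their long periods come with per-step rates very close to one. Theorem 3 concerns exact existence and does not assert that the best rate is impossible to approximate.

## 4 Construction details

This section associates a set of matrices $\mathcal A$ with each PCP instance. Only vertex budgets are considered, as the other classes follow by polarity.

### 4.1 The reference polytope

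We use a polytope $P\subset\mathbb R^n$ with exactly $t$ vertices, of one of two types.

*Type I.* Let $\Delta\subset\mathbb R^m$ be a regular simplex whose vertices are unit vectors, with mutual inner products $-1/m$. Let $Q=-Q\subset\mathbb R^{n-m}$ be a rational polytopic PC-set, and put

$$P=\mathrm{convh}\big((\Delta\times\{0\})\cup(\{0\}\times Q)\big).$$

The following choices give every $t\ge n+1$, always with $m\ge3$.

| $t-n$ | $m$ | $Q$ |
|---|---|---|
| $1$ | $n$ | absent, $P=\Delta$ |
| $2$ | $n-1$ | segment |
| odd, $\ge3$ | $n-2$ | polygon with $t-n+1$ vertices |
| even, $\ge4$ | $n-3$ | bipyramid with $t-n+2$ vertices |

Rationality refers to the basis formed by $m$ vertices of $\Delta$ and the standard basis of $\mathbb R^{n-m}$. The inner product is rational in this basis. Let $v_1,v_2,v_3$ be three vertices of $\Delta$, and set $\eta=2(m+1)/(3m)\le8/9$.

*Type II.* Here $t=2n$, $P$ is the unit ball of the 1-norm, $v_1,v_2,v_3$ are the first three unit vectors, and $\eta=1/4$. This type is needed only for parallelotopes.

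For both types, define

$$P_{\rm in}=P\cap(-P),\qquad P_{\rm out}=\mathrm{convh}(P\cup-P),\qquad\|x\|=\psi_{P_{\rm out}}(x).$$

A polytope is *$\delta$-close* to $P$ if it is the convex hull of $t$ points, one within distance $\delta$ of each vertex of $P$. These points are called its generators.

**Lemma 6.** *For every $\delta>0$, the following holds for all sufficiently small $\sigma>0$. If $S$ is a polytope with at most $t$ vertices and*

$$(1-\sigma)P_{\rm in}\subseteq S\subseteq(1-\sigma)^{-1}P_{\rm out},$$

*then $S$ or $-S$ is $\delta$-close to $P$.*

Let $\bar v=(v_1+v_2+v_3)/3$. Decompose $x=h\bar v+y+z$, where $y$ lies in the plane spanned by the $v_i-\bar v$ and $z$ is orthogonal to $v_1,v_2,v_3$. Identify this plane with $\mathbb C$ by sending the $v_i-\bar v$ to the cube roots of unity $y_1,y_2,y_3$. Lengths and inner products of $y$-components are those of $\mathbb C$. Expressing $z$ in a rational basis, we write

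$$x=(h,y,z)\in\mathbb R\times\mathbb C\times\mathbb R^{n-3},\qquad v_i=(1,y_i,0).$$

In Type I, the other vertices of $\Delta$ have $h=-3/(m-2)$ and $y=0$, and those of $Q$ have $h=0$ and $y=0$. In Type II, all vertices other than $\pm v_1,\pm v_2,\pm v_3$ have $h=0$ and $y=0$.

Put $T=\mathrm{convh}\{y_1,y_2,y_3\}$ and $K=T\cap(-T)$, so that $K=\{c\mid|\langle y_i,c\rangle|\le\frac12,\ i=1,2,3\}$. Define

$$\ell_i(x)=(1-\eta)h+\eta\langle y_i,y\rangle,\qquad F(x)=(1-\eta)h+\eta|y|.$$

Call $v_i$, and in Type II also $-v_i$, *active for $i$*. Every other vertex $v$ of $P$ satisfies

$$|\ell_i(v)|\le\tfrac58,\qquad\ell_i(v)\,(1,c,0)\in\operatorname{int}P\quad\text{for all }c\in K.\tag{4}$$

Indeed, in Type II we have $\ell_i(v)\in\{0,\pm\frac58\}$ and $P=-P$. In Type I we have $\ell_i(v)\in\{0,-1/m\}$. Moreover, $(1,c,0)$ is a non-vertex point of $\Delta$, so it has Euclidean length less than one, while $\Delta$ has inradius $1/m$.

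The next lemma is the central estimate. To enclose a disc at height $s$, some generator must reach $F\ge s$. Moving that generator away from the disc in the $z$-direction carries a cost at least proportional to the displacement.

**Lemma 7.** *There are $\delta_0,C>0$, depending only on $P$ and the chosen coordinates, with the following property. Let $S$ be $\delta_0$-close to $P$, with generators $\hat x_i=(\hat h_i,\hat y_i,\hat z_i)$ near $v_i$, $i=1,2,3$. Suppose that $S$ contains the disc*

$$\mathbb D(s,z)=\{(s,y,z)\mid|y|\le s/2\},\qquad s\ge1.$$

*Then there are $\omega\ge0$ and $i\in\{1,2,3\}$ such that*

$$F(\hat x_i)\ge s+\omega/9,\qquad\|\hat z_i-z\|_1\le C\omega.$$

### 4.2 Words and labels

Let $b\ge6$ be an integer, and write $[U]=\sum_ku_kb^{-k}$ for a word $U=u_1u_2\cdots$. Let $\Lambda$ be the largest word length in the instance. On $\mathbb R^{n-3}$, define $f_j(\xi)=N_j\xi+d_j$ by

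$$N_j=\mathrm{diag}(b^{-|U_j|},b^{-|W_j|},b^{-\Lambda},0,\dots,0),\qquad d_j=([U_j],[W_j],0,\dots,0),$$

where $|U|$ is the length of $U$. This is where $n\ge6$ is needed. Since $\|N_j\|_1\le1/b$ and $\|d_j\|_1\le4/5$, each $f_j$ preserves the unit ball of the 1-norm. With $\xi^0=(0,0,1,0,\dots,0)$,

$$f_{j_1}\circ\dots\circ f_{j_k}(\xi^0)=\big([U_{j_1}\cdots U_{j_k}],\,[W_{j_1}\cdots W_{j_k}],\,b^{-\Lambda k},0,\dots,0\big).\tag{5}$$

Let $\Xi$ be the set of these points for $k\ge1$, and put

$$J(\xi)=|\xi_1-\xi_2|-\xi_3.$$

If the two words in (5) differ, their values differ by a nonzero multiple of $b^{-\Lambda k}$, so $J\ge0$. If they agree, $J=-b^{-\Lambda k}$.

There are $2p$ *labels*, namely $(j,\text{write})$ and $(j,\text{test})$. Each will correspond to an orientation of $T$. The rational points of the $y$-plane form the field $\mathbb Q(\sqrt{-3})$. They include the points $(1+r\sqrt{-3})/(1-r\sqrt{-3})$, $r\in\mathbb Q$, which are dense in the unit circle.

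Take a short arc $\Gamma$ of this circle around $1$, with rational endpoints, and distinct rational points $\zeta_a\in\Gamma$, one for each label $a$. Subdivide $\Gamma$ at finitely many rational points, including its endpoints, $1$ and all $\zeta_a$, so that no two of the $\zeta_a$ are consecutive. Copy this subdivision to the three arcs $y_i\Gamma$.

Each chord between consecutive subdivision points defines a real-linear functional $g$, equal to one on the chord. If $\zeta_ay_i$ is an endpoint of the chord, give $g$ the label $a$. Label the remaining chords arbitrarily. At the subdivision points of its own arc, $g\le1$, with equality only at the endpoints of the chord. On the subarc between these endpoints, $g\ge1$. Define

$$\ell_g(x)=(1-\eta)h+\eta g(y),\qquad\ell(x)=\max_g\ell_g(x).$$

It follows that

$$\ell(x)\ge F(x)\quad\text{whenever $y$ lies in the cone over one of the arcs }y_i\Gamma.\tag{6}$$

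Finally, let $L=K\cap\bigcap_a\zeta_aT$. This rational polygon contains the disc $|y|\le1/2$.

### 4.3 The system

Let $\gamma,\mu,\varepsilon$ be small positive rationals. The set $\mathcal A$ consists of three kinds of matrices.

- *Frame matrices.* For each vertex $w$ of $P_{\rm in}$ and each facet inequality $\varphi(x)\le1$ of $P_{\rm out}$,
$$Ax=(1-\gamma)\varphi(x)\,w.\tag{7}$$
- *Write matrices.* For each vertex $c$ of $L$ and each $g$ labeled $(j,\text{write})$,
$$Ax=(s,\ sc,\ N_jz+\varepsilon sd_j),\qquad s=\ell_g(x).\tag{8}$$
- *Test matrices.* For each vertex $c$ of $L$, each $g$ labeled $(j,\text{test})$, and both signs,
$$Ax=s\,\big(1,\ c,\ \varepsilon f_j(\xi^0)\big),\qquad s=\ell_g(x)+\mu\big(\pm(z_1-z_2)-z_3\big).\tag{9}$$

The intended terminal sets are the polytopes $P(a,\xi)$, obtained from $P$ by replacing each $v_i$ with $(1,\zeta_ay_i,\varepsilon\xi)$. In Type II, each $-v_i$ is replaced by the negative of that point.

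The Appendix fixes all constants, independently of the words in the instance. For that choice, the following three propositions hold.

**Proposition 8.** *For all $A,A'\in\mathcal A$, $\|A'A\|\le1-\gamma/2$.*

The scheduling signal may apply any matrix in $\mathcal A$. Nevertheless, the label chosen by the designer determines the update, because the images under matrices with other labels fit inside the next set.

**Proposition 9.** *Let $a,a'$ be labels and $\|\xi\|_1\le1$. Then $P(a,\xi)$ is a PC-set, and for all $A\in\mathcal A$,*

$$A\,P(a,\xi)\subseteq\begin{cases}P(a',f_j(\xi)),&a=(j,\text{write}),\\ \big(1+\mu\varepsilon J(\xi)\big)\,P(a',f_j(\xi^0)),&a=(j,\text{test}).\end{cases}$$

Writing a solution and then testing it thus produces contraction. For the converse, we need a function on sets that cannot decrease along any sequence within the budget. Define

$$H(s,z)=\sup_{\xi\in\Xi}\big(s-\mu\|z-\varepsilon s\xi\|_1\big),\qquad G(x)=H(\ell(x),z),$$

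$$V(S)=\max_{x\in S\cup-S}\ \max\{G(x),\,(1-\sigma)\|x\|\},$$

where $\sigma\in(0,1)$ is one of the constants fixed in the Appendix. The function $V$ is positively homogeneous, and it is positive on PC-sets.

**Proposition 10.** *Suppose that the PCP instance has no solution. Let $S,S'$ be polytopic PC-sets with at most $t$ vertices, such that $AS\subseteq S'$ for all $A\in\mathcal A$. Then $V(S')\ge V(S)$.*

## 5 Numerical example

The construction applies to any number of pairs. Take $n=6$ and $t=7$, so that $P$ is a regular simplex and $\eta=7/9$. Consider

$$(U_1,W_1)=(1,111),\qquad(U_2,W_2)=(12111,12),\qquad(U_3,W_3)=(12,2).$$

The sequence $2,1,1,3$ is a solution, with common word $121111112$. Proposition 9 gives the following simplices $S_i=P(a,\xi)$, with fractions written in base $b$.

| $i$ | $\xi_1$ | $\xi_2$ | $\xi_3$ | label $a$ |
|---|---|---|---|---|
| 0 | 0.12 | 0.2 | $b^{-5}$ | (1, write) |
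| 1 | 0.112 | 0.1112 | $b^{-10}$ | (1, write) |
| 2 | 0.1112 | 0.1111112 | $b^{-15}$ | (2, write) |
| 3 | 0.121111112 | 0.121111112 | $b^{-20}$ | (3, test) |

Four vertices are common to all the simplices. The other three form a triangle that is translated, and possibly rotated, at each step. The sequence is $(4,\lambda)$-contractive with $\lambda=1-\mu\varepsilon b^{-20}$.

Now replace $W_3$ by $1$. The words in pairs 2 and 3 then end in different letters. Pair 1 alone gives words of different lengths. In any other sequence, the two words end in runs of ones of different lengths, unless the last pair other than pair 1 is pair 2. In that case the runs have lengths $3+k$ and $3k$ for an integer $k$, which also differ. The modified instance therefore has no solution. Its system satisfies the same stability bound (3), yet by Proposition 10 it has no contractive sequence of simplices of any period.

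## 6 Conclusion

Periodic terminal sets allow a longer period to be exchanged for simpler cross sections. It was shown that, from dimension six onward, no algorithm can determine whether this exchange reaches a prescribed number of vertices or facets, even for systems with a known stability certificate. A contraction margin together with an eccentricity bound restores an explicit limit on the period. The number $q$ of vertex matrices in the construction is fixed but large. The case of a single scheduling variable, and dimensions two to five, are not settled here.

## Appendix. Proofs

**Proof of Theorem 3.** Construct $\mathcal A=\{A_1,\dots,A_q\}$ as in Section 4, listing repetitions if they occur. Let $\Theta$ be the unit simplex, $A(\theta)=\sum_j\theta_jA_j$ and $B=0$. The matrices are rational. Only $N_j$ and $d_j$ depend on the instance, so $q$ is fixed and the construction is computable. Proposition 8 and convexity give (3) with $\bar\rho=1-\gamma/2$.

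Suppose that $j_1,\dots,j_k$ is a solution. For $0\le i<k$, put

$$\xi^{(i)}=f_{j_{k-i}}\circ\dots\circ f_{j_k}(\xi^0),\qquad S_i=P(a_i,\xi^{(i)}),$$

where $a_i=(j_{k-i-1},\text{write})$ for $i<k-1$ and $a_{k-1}=(j_k,\text{test})$. By Proposition 9, (2) holds with $M=k$ and $\lambda=1-\mu\varepsilon b^{-\Lambda k}$.

Suppose that there is no solution. For any sequence with at most $t$ vertices per set that satisfies (2), Proposition 10 gives $V(S_0)\le V(S_M)=\lambda V(S_0)$. Hence $\lambda\ge1$. With Type I, this proves case 1.

For PC-sets, $AS\subseteq S'$ is equivalent to $A^\top(S')^\circ\subseteq S^\circ$. Also, $S_0^\circ=\lambda S_M^\circ$. Thus $(S_i)$ is $(M,\lambda)$-contractive for $\mathcal A$ exactly when $(S^\circ_{M-i})$ is so for the transposed matrices. Polarity exchanges vertices and facets, and transposition preserves (3) in the dual norm. This proves case 2.

For case 3, use Type II. Each $P(a,\xi)$ is then an invertible linear image of $P$, so its polar is a centered parallelotope. A solution therefore yields a contractive sequence of parallelotopes for the transposed system. If there is no solution, all sequences with at most $2n$ facets per set are excluded. $\square$

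**Proof of Corollary 4.** For fixed $M$, the existence of $\lambda\in(0,1)$ and of sets in $\mathcal S$ satisfying (2) is a first-order sentence over the reals with rational coefficients. Such sentences are decidable [7]. A computable bound on $M$ would therefore decide the problem of Theorem 3. $\square$

**Proof of Proposition 5.** Extend the sequences by $S_{i+M}=\lambda S_i$ and $r_{i+M}=\lambda r_i$. By homogeneity of the control laws, every $S_i$ is steered admissibly into $S_{i+1}$. Since

$$\prod_{i=0}^{M-1}\frac{r_{i+M'}}{r_i}=\lambda^{M'},$$

some $i$ satisfies $r_{i+M'}\le\rho^{M'}r_i$. For this $i$,

$$S_{i+M'}\subseteq\chi\rho^{M'}r_i\mathbb B\subseteq\chi\rho^{M'}S_i.$$

Hence $S_i,\dots,S_{i+M'-1}$ is the required sequence. $\square$

**Proof of Lemma 6.** We first show that a polytope with at most $t$ vertices and $P_{\rm in}\subseteq S\subseteq P_{\rm out}$ equals $P$ or $-P$. This is immediate in Type II. In Type I,

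$$\|(x',x'')\|=\psi_{\mathrm{convh}(\Delta\cup-\Delta)}(x')+\psi_Q(x'').\tag{10}$$

The vertices of $\{0\}\times Q$ belong to $P_{\rm in}$ and are extreme in $P_{\rm out}$, so they are vertices of $S$. At most $m+1$ vertices remain. Let $w_j$ be their projections onto $\mathbb R^m$, and note that $|w_j|\le1$.

The projection of $S$ contains the ball of radius $1/m$ about the origin. In particular, the origin is not one of its extreme points. The projection is therefore a simplex with vertices $w_0,\dots,w_m$.

We now use the equality case of the circumradius–inradius inequality [17], and include the short argument. Write the barycentric coordinates of this simplex as $\alpha_j+\langle\beta_j,\cdot\rangle$. Then $\alpha_j>0$ and $\sum_j\alpha_j=1$. Nonnegativity on the ball gives $|\beta_j|\le m\alpha_j$. Hence

$$m=\sum_j(1-\alpha_j)=\sum_j\langle\beta_j,w_j\rangle\le\sum_jm\alpha_j=m.$$

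Equality forces $|w_j|=1$ and $\beta_j=m\alpha_jw_j$. Evaluating the $j$-th coordinate at $w_k$ gives $\langle w_j,w_k\rangle=-1/m$ for $j\ne k$.

The unit vectors in $\mathrm{convh}(\Delta\cup-\Delta)$ are the vertices of $\Delta$ and of $-\Delta$. A vertex of $\Delta$ and a vertex of $-\Delta$ have inner product $1/m$ or $-1$. Thus the $w_j$ are the vertices of one of these two simplices. By (10), the corresponding vertices of $S$ have $x''=0$. Hence $S=\pm P$.

If the lemma failed, there would be counterexamples with $\sigma\to0$. List the vertices of each as a $t$-tuple, with repetitions if needed, and pass to a convergent subsequence. The convex hull of the limit lies between $P_{\rm in}$ and $P_{\rm out}$, so it is $\pm P$. The limit therefore lists the $t$ vertices of $\pm P$, a contradiction. $\square$

**Proof of Lemma 7.** For small $\delta_0$, the points $\hat y_i$ form a triangle containing the origin, and $|\hat y_i|\le7/6$. Write its barycentric coordinates as $\nu_i(y)=\alpha_i+\langle\beta_i,y\rangle$, so that $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. For $x=(h,y,z')$, define the affine maps

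$$D(x)=\sum_i\nu_i(y)\hat h_i-h,\qquad E(x)=\sum_i\nu_i(y)\hat z_i-z'.$$

Both vanish at $\hat x_1,\hat x_2,\hat x_3$. Put $C_0=0$ in Type I and $C_0=1/5$ in Type II.

When $S=P$, every other generator satisfies $D\ge1$ and $\nu_i+C_0D>0$. Indeed, either $y=0$, $h\le0$ and $\nu_i=1/3$, or the generator is some $-v_j$ in Type II, where $D=2$ and $\nu_i\ge-1/3$. By continuity, for small $\delta_0$ there is a uniform constant $C_1$ such that

$$D\ge0,\qquad\nu_i+C_0D\ge0,\qquad\|E\|_1\le C_1D\tag{11}$$

at all generators. By convexity, (11) holds on $S$.

Let $x(c)=(s,sc,z)$ and $\omega=D(x(0))\ge0$. By the definition of $D$,

$$\sum_i\alpha_i\hat h_i=s+\omega.\tag{12}$$

For $|c|\le1/2$, both $x(c)$ and $x(-c)$ lie in $S$, and $D(x(c))+D(x(-c))=2\omega$. Hence $D(x(c))\le2\omega$. Minimizing $\nu_i$ over the disc and using (11) gives $s|\beta_i|/2\le\alpha_i+2C_0\omega$. Since $\sum_i\langle\beta_i,\hat y_i\rangle=\sum_i(1-\alpha_i)=2$, we obtain

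$$s\le\sum_i(\alpha_i+2C_0\omega)|\hat y_i|\le\sum_i\alpha_i|\hat y_i|+7C_0\omega.\tag{13}$$

Combining (12) and (13),

$$\sum_i\alpha_iF(\hat x_i)\ge s+(1-\eta-7\eta C_0)\,\omega.$$

The coefficient of $\omega$ is at least $1/9$ in Type I and equals $2/5$ in Type II. Thus $F(\hat x_i)\ge s+\omega/9$ for some $i$.

Finally, let $c=\hat y_i/(3s)$, so that $|c|\le1/2$. As $E$ is affine,

$$\hat z_i-z=E(x(3c))=3E(x(c))-2E(x(0)).$$

By (11), this vector has 1-norm at most $6C_1\omega+2C_1\omega$. Take $C=8C_1$. $\square$

**Choice of the constants.** The choices are made in the order below, and none depends on the words of the instance. We repeatedly use the fact that a compact subset of the interior of a polytope stays inside it when the generators are perturbed slightly. For $c\in K$, let $R_{i,c}$ be the matrix $x\mapsto\ell_i(x)(1,c,0)$.

**(C1)** We have $\|R_{i,c}\|\le1$ and

$$\|R_{i',c'}R_{i,c}\|\le|\ell_{i'}(1,c,0)|\le1-\eta/2\le7/8.$$

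By this bound, (4) and compactness of $K$, there is $\tau>0$ with the following properties.

- Every polytope $\tau$-close to $P$ contains $P/2$.
- If $A$ and $A'$ are each within $\tau$ of a matrix of the form $R_{i,c}$, then $\|A'A\|\le9/10$.
- If $\|A-R_{i,c}\|\le\tau$, and $x$ is within $\tau$ of a vertex of $P$ not active for $i$, then $Ax$ belongs to every polytope $\tau$-close to $P$.

**(C2)** As $\Gamma$ shrinks to $\{1\}$, the functionals $\ell_g$ of all possible chords of $y_i\Gamma$ converge uniformly to $\ell_i$. Recall that $\|N_j\|_1\le1/b$, and that $d_j$ and $f_j(\xi^0)$ have 1-norm at most one. We can therefore fix $\Gamma$, an integer $b\ge6$, a rational $0<\mu\le\min\{1,1/(18C)\}$ and $\varepsilon_0\in(0,1/2]$ such that, for every chord of $y_i\Gamma$:

- $g>0$ on $y_i\Gamma$;
- $|\ell_g|\le1$ at the vertices of $P$ not active for $i$;
- the matrices (8) and (9) are within $\tau$ of $R_{i,c}$, for every instance, every $c\in K$ and every $\varepsilon\in[0,\varepsilon_0]$.

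Since $y_i$ is a subdivision point, also $0<\ell_g(v_i)\le1$. Thus $|\ell_g|\le1$ on $P_{\rm out}$, and

$$\ell(x)\le\|x\|\qquad\text{for all }x.\tag{14}$$

**(C3)** Choose $\delta\in(0,\delta_0]$ such that every point within $\delta$ of $v_i$ has its $y$-component in the cone over $y_i\Gamma$. In Type I, also require that $\ell_1<1/2$ on $-S$ whenever $S$ is $\delta$-close to $P$. This is possible because $\ell_1\le1/m\le1/3$ on $-P$. Fix $\sigma\in(0,1)$ for which Lemma 6 holds with this $\delta$.

**(C4)** Choose $\delta'\in(0,\delta]$ such that $F(x)-\mu\|z\|_1\ge1-\sigma/2$ whenever $\|x-v_1\|\le\delta'$. Fix a rational $0<\gamma\le\min\{\sigma,1/5\}$ such that Lemma 6 holds with $(\delta',\gamma)$ in place of $(\delta,\sigma)$.

**(C5)** The frame matrices map $P$ into $(1-\gamma)P_{\rm in}\subset\operatorname{int}P$. Choose the $\zeta_a$ so close to $1$ that every $P(a,0)$ is $\tau/2$-close to $P$, and the frame matrices map every $P(a,0)$ into the interior of every $P(a',0)$. Then fix the subdivision of $\Gamma$ and the labels of its chords.

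**(C6)** Consider the following images of generators of $P(a,\xi)$:

- all images under frame matrices;
- the images of $(1,\zeta_ay_i,\varepsilon\xi)$ under those matrices (8) and (9) whose chord belongs to $y_i\Gamma$ and satisfies $g(\zeta_ay_i)<1$.

At $\varepsilon=0$, these are finitely many points, independent of $\xi$ and of the instance. All lie in the interior of every $P(a',0)$. For the first kind, this is (C5). Those of the second kind have the form $s(1,c,0)$ with $0<s<1$, and $(1,c,0)\in P(a',0)$ because $L\subseteq\zeta_{a'}T$.

For $\varepsilon>0$, these images move by $O(\varepsilon)$, uniformly over all instances and all $\|\xi\|_1\le1$. The same is true of the generators of the sets

$$s'P(a',\xi'),\qquad|s'-1|\le\varepsilon,\quad\|\xi'\|_1\le1.\tag{15}$$

Fix a rational $0<\varepsilon\le\min\{\varepsilon_0,\sigma/2\}$ so small that every set (15) is $\tau$-close to $P$ and contains all the listed images. Also require $\|(1,c,\varepsilon\xi)\|\le1+\gamma/2$ for $c\in K$ and $\|\xi\|_1\le1$.

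**Proof of Proposition 8.** Frame matrices have norm at most $1-\gamma$. Let $A$ be a write or test matrix whose chord belongs to $y_i\Gamma$. By (C1) and (C2), it maps the vertices of $P$ not active for $i$ into $P$. Moreover, $Av_i=\ell_g(v_i)(1,c,\varepsilon\xi)$, where $\xi$ is $d_j$ or $f_j(\xi^0)$. Hence $\|A\|\le1+\gamma/2$ by (C6).

A product of two matrices involving a frame matrix thus has norm at most $(1-\gamma)(1+\gamma/2)\le1-\gamma/2$. Any other such product has norm at most $9/10\le1-\gamma/2$, by (C1). $\square$

**Proof of Proposition 9.** By (C1) and (C6), $P(a,\xi)$ is a PC-set. Denote the asserted target set by $S'$. Since $|J(\xi)|\le1$ and $\mu\le1$, it is of the form (15). It suffices to check $Ax\in S'$ for the generators $x$ of $P(a,\xi)$. Frame matrices are covered by (C6).

Let $A$ be a write or test matrix whose chord belongs to $y_i\Gamma$. Generators corresponding to vertices not active for $i$ are covered by (C1) and (C2). Using symmetry in Type II, it remains to consider $x=(1,\zeta_ay_i,\varepsilon\xi)$. If $g(\zeta_ay_i)<1$, then (C6) applies. Otherwise $\zeta_ay_i$ is an endpoint of the chord, so $g$ has label $a$ and $\ell_g(x)=1$.

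If $a=(j,\text{write})$, then $Ax=(1,c,\varepsilon f_j(\xi))$. This lies in $S'$ because $c\in\zeta_{a'}T$.

If $a=(j,\text{test})$, then $Ax=s(1,c,\varepsilon f_j(\xi^0))$ with $0<s\le1+\mu\varepsilon J(\xi)$. This lies in $S'$ because $P(a',f_j(\xi^0))$ contains both $(1,c,\varepsilon f_j(\xi^0))$ and the origin. $\square$

**Proof of Proposition 10.** Since $\mu\le1$, $\varepsilon\le1/2$ and $\|\xi\|_1\le1$ on $\Xi$, the definition of $H$ gives

$$s-\mu\|z\|_1-\varepsilon|s|\le H(s,z)\le s,\tag{16}$$

$$H(\tilde s,\tilde z)\ge H(s,z)+\tfrac12(\tilde s-s)-\mu\|\tilde z-z\|_1\qquad\text{for }\tilde s\ge s.\tag{17}$$

Scale both sets so that $V(S)=1$, and suppose that $V(S')<1$. Put $r=\max_{x\in S}\|x\|$. By (14) and (16), $G(x)\le\|x\|$, so $1\le r\le(1-\sigma)^{-1}$. Applying the frame matrices to a point of $S$ of norm $r$, and using $V(S')<1$, we obtain

$$(1-\gamma)\,r\,P_{\rm in}\subseteq S'\subseteq(1-\sigma)^{-1}P_{\rm out}.\tag{18}$$

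*Step 1: the value $V(S)$ is attained by $G$.* Suppose that $r=(1-\sigma)^{-1}$. Then $(1-\sigma)S'$ lies between $(1-\gamma)P_{\rm in}$ and $P_{\rm out}$. By (C4), this set or its negative contains a point $x$ with $\|x-v_1\|\le\delta'$ and $\|x\|\le1$. By (6) and (14), $0<F(x)\le\ell(x)\le1$. Hence (16) yields

$$G(x)\ge F(x)-\mu\|z\|_1-\varepsilon\ge1-\sigma.$$

By homogeneity, $V(S')\ge1$, a contradiction.

Thus $(1-\sigma)r<1$, and $G(x)=1$ for some $x=(h,y,z)\in S\cup-S$. Replacing both sets by their negatives if necessary, assume that $x\in S$.

*Step 2: $S'$ contains a disc $\mathbb D(s,z')$ with $H(s,z')\ge1$.* Choose $g$ with $\ell_g(x)=\ell(x)=:s_0$. Then $H(s_0,z)=1$, and $s_0\ge1$ by (16).

If $g$ has label $(j,\text{write})$, put $s=s_0$ and $z'=N_jz+\varepsilon sd_j$. For each $\xi\in\Xi$, we have $f_j(\xi)\in\Xi$ and

$$z'-\varepsilon sf_j(\xi)=N_j(z-\varepsilon s\xi).$$

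Since $\|N_j\|_1\le1$, it follows that $H(s,z')\ge H(s_0,z)=1$.

If $g$ has label $(j,\text{test})$, choose the sign in (9) for which $s=s_0+\mu J(z)$, and put $z'=\varepsilon sf_j(\xi^0)$. The function $J$ is positively homogeneous and 1-Lipschitz in the 1-norm. It is nonnegative on $\Xi$ because the instance has no solution. Therefore

$$J(z)\ge-\|z-\varepsilon s_0\xi\|_1\qquad\text{for every }\xi\in\Xi,$$

which gives $s\ge H(s_0,z)=1$. Since $f_j(\xi^0)\in\Xi$, we have $H(s,z')=s\ge1$.

In both cases $s\ge1$, and $(s,sc,z')\in S'$ for every vertex $c$ of $L$. By convexity, $\mathbb D(s,z')\subseteq S'$.

*Step 3: $S'$ is $\delta$-close to $P$.* By (18), (C3) and $\gamma\le\sigma$, either $S'$ or $-S'$ is $\delta$-close to $P$. In Type II these statements are equivalent. In Type I, the disc contains the point $(s,sy_1/2,z')$, at which

$$\ell_1=s(1-\eta/2)\ge5/9>1/2.$$

By (C3), this excludes the second alternative.

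*Step 4: conclusion.* Apply Lemma 7 to $S'$ and $\mathbb D(s,z')$. Together with (6) and (C3), it gives a generator $\hat x_i\in S'$ and $\omega\ge0$ such that

$$\ell(\hat x_i)\ge F(\hat x_i)\ge s+\omega/9,\qquad\|\hat z_i-z'\|_1\le C\omega.$$

By (17) and $\mu\le1/(18C)$,

$$G(\hat x_i)\ge H(s,z')+\omega/18-\mu C\omega\ge1.$$

This contradicts $V(S')<1$. $\square$

## References

[1] J. Hanema, M. Lazar and R. Tóth, "Stabilizing tube-based model predictive control: terminal set and cost construction for LPV systems (extended version)," arXiv:1702.05393, 2017.

[2] Y. I. Lee and B. Kouvaritakis, "Constrained robust model predictive control based on periodic invariance," *Automatica*, vol. 42, 2006.

[3] Y. Abdelsalam, S. Subramanian and S. Engell, "Periodic scenario trees: a novel framework for robust periodic invariance and stabilization of constrained uncertain linear systems," arXiv:2405.16543, 2024.

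[4] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

[5] D. Kousoulidis and F. Forni, "Polyhedral Lyapunov functions with fixed complexity," arXiv:2103.03613, 2021.

[6] G. O. Berger and S. Sankaranarayanan, "Learning fixed-complexity polyhedral Lyapunov functions from counterexamples," *IEEE Conference on Decision and Control*, 2022.

[7] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[8] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems & Control Letters*, vol. 41, 2000.

[9] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Mathematics of Control, Signals, and Systems*, vol. 10, 1997.

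[10] N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly and J. Worrell, "On the Monniaux problem in abstract interpretation," *Journal of the ACM*, vol. 72, no. 2, 2025.

[11] D. Monniaux, "The existence of polyhedral invariants is undecidable for linear systems," arXiv:2609.31146, 2026.

[12] E. L. Post, "A variant of a recursively unsolvable problem," *Bulletin of the American Mathematical Society*, vol. 52, 1946.

[13] M. S. Paterson, "Unsolvability in $3\times3$ matrices," *Studies in Applied Mathematics*, vol. 49, 1970.

[14] D. Mond, J. Smith and D. van Straten, "Stochastic factorizations, sandwiched simplices and the topology of the space of explanations," *Proceedings of the Royal Society A*, vol. 459, 2003.

[15] M. G. Dobbins, A. Holmsen and T. Miltzow, "A universality theorem for nested polytopes," preprint, 2018.

[16] M. Sipser, *Introduction to the Theory of Computation*, 3rd ed. Cengage Learning, 2013.

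[17] M. S. Klamkin and G. A. Tsintsifas, "The circumradius-inradius inequality for a simplex," *Mathematics Magazine*, vol. 52, 1979.
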